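# Double Robustness in Moment Restriction Models with an Outcome Regression That Is Correct Only at the True Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibrated estimators of Shu and Tan for moment restriction models with auxiliary data are doubly robust provided that a correct outcome regression model means one that holds at every parameter value. For a quantile, this is a model for a whole conditional distribution. We ask when it suffices for the model to hold at the true value. We construct an estimator that matches the calibrated estimators to first order when the propensity score model is correct, attains the nonparametric efficiency bound when the outcome model is correct only at the true value, and is consistent when both models are wrong. For monotone moment functions, root-$n$ consistency and confidence set coverage hold uniformly over the enlarged union model, without smoothness in the covariates. For moment functions of the missing variables alone, we show that uniformly consistent estimation is possible if and only if no admissible distribution gives the moment equation two roots. For a scalar parameter, the root-$n$ rate then follows automatically.

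**Key words and phrases.** Balancing weights; Data combination; Double robustness; Intrinsic efficiency; Multiple roots; Quantiles; Uniform inference.

## 1 Introduction

Many studies record only part of the relevant information on the population of interest and must borrow the rest from a second sample. In the setting of Chen et al. (2008), a primary sample records $U$ and an auxiliary sample records $(X,U)$. The parameter $\theta_0$ sets the mean of a known function $\Phi(X,U;\theta)$ to zero in the primary population. Estimation usually rests on a propensity score (PS) model for sample membership, or on an outcome regression (OR) model for $\psi_\theta(U)=E\{\Phi(X,U;\theta)\mid U\}$.

Building on Tan (2006), Shu and Tan (2018, Propositions 2–3) obtained calibrated estimators that are doubly robust, locally efficient and intrinsically efficient. They explicitly adopt the first of two possible meanings of a correct OR model:

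- (OR$_\Theta$) The model contains $\psi_\theta$ for every $\theta$.
- (OR$_0$) The model contains $\psi_{\theta_0}$.

For a mean, the two agree once the model has an intercept. For a quantile, (OR$_\Theta$) requires a continuum of binary regressions to be correct, whereas (OR$_0$) requires one.

It is well known that the augmented inverse probability weighted (AIPW) estimating function is unbiased at $\theta_0$ under (OR$_0$). Consistency also requires the misspecified limiting equation to identify $\theta_0$, as noted for example by Escanciano and Gazzei (2026). This can fail even for a median (Section 4.1).

Earlier work avoids the difficulty in several ways. Díaz (2017) and Wu et al. (2026) estimate the whole conditional distribution. Kallus et al. (2024) fit the regression at a single pilot value, a device that we borrow, but their weighting pilot and their theory rely on consistent estimation of the propensity score. Two special cases of (OR$_0$) are closest to our problem: Wooldridge (2007) treats weighted M-estimators with $\psi_{\theta_0}=0$, and Graham et al. (2012, 2016) treat linear OR models whose regressors are exactly balanced. In another direction, Lyu and Liu (2026) reduce the variance for a mean under a wrong PS model. To our knowledge, it has not been determined when (OR$_0$) suffices for a general OR model.

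This article has three main results. First, we construct an estimator that has the three properties of Shu and Tan with (OR$_\Theta$) weakened to (OR$_0$). Under (OR$_0$) it attains the nonparametric efficiency bound even if the PS model is wrong, and it is consistent if both models are wrong (Proposition 1).

Second, we obtain uniform guarantees. These are the real purpose of working models, because pointwise consistency can be achieved without them (Robins and Ritov, 1997). For monotone moment functions, the estimator is uniformly root-$n$ consistent over the enlarged union model, and the associated confidence sets have uniformly correct asymptotic coverage (Proposition 2).

Third, we determine exactly when the enlargement is possible for $\Phi=\Phi(X;\theta)$. If the moment equation has at most one root under every admissible law of $X$, our estimator is uniformly consistent. Otherwise no estimator is, even when $\theta_0$ is strongly identified at every distribution considered (Proposition 3).

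## 2 Moment restriction models with auxiliary data

Let $T=1$ mark the primary sample and $T=0$ the auxiliary sample. We assume throughout:

- (A1) The triples $(T_i,U_i,X_i)$, $i=1,\ldots,n$, are i.i.d. with law $P$, $U_i\in\mathbb R^d$, and $X_i$ is observed only if $T_i=0$.
- (A2) Given $U$, the variable $X$ is independent of $T$.

Write $\Phi(\theta)=\Phi(X,U;\theta)\in\mathbb R^k$, where $\theta$ ranges over a compact set $\Theta\subset\mathbb R^k$. The parameter solves $G(\theta_0)=0$, where $G(\theta)=E\{T\Phi(\theta)\}$. Let $\pi(U)=P(T=1\mid U)$ and $r=\pi/(1-\pi)$. The average over all $n$ units is denoted by $\tilde E$.

### 2.1 Working models

The PS model is logistic, with odds $r(u;\gamma)=\exp\{\gamma^{\top}f(u)\}$. Here $f$ is bounded and includes 1, and $\gamma$ ranges over a compact convex set. We say that (PS) holds if $r=r(\cdot;\gamma_0)$ for some $\gamma_0$ in this set. Let $\hat\gamma$ maximize the likelihood over the set, with fitted values $\hat\pi$ and $\hat r$.

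The OR model is a family of $\mathbb R^k$-valued functions $m(u;\alpha)$, with $\alpha$ in a compact convex set $A$. The functions and their first two derivatives in $\alpha$ are bounded. Thus (OR$_0$) states that $\psi_{\theta_0}=m(\cdot;\alpha_0)$, and (OR$_\Theta$) that $\psi_\theta=m(\cdot;\alpha_\theta)$ for all $\theta$.

Let $\hat\alpha(\theta)\in A$ be the fit for the response $\Phi(\theta)$. The formulation of Shu and Tan is included by making $\theta$ part of $\alpha$. We write $\psi^*=m(\cdot;\alpha^*)$ for the limit of the fit at $\theta_0$.

### 2.2 Efficiency benchmarks

Let $J$ be the derivative of $G$ at $\theta_0$. We consider expansions of the form
$$
\hat\theta-\theta_0=-J^{-1}\tilde E(\varphi)+o_p(n^{-1/2}). \tag{1}
$$
The nonparametric efficiency bound $V_{\rm NP}$ of Chen et al. (2008) is the asymptotic variance given by
$$
\varphi_{\rm NP}=(1-T)r\{\Phi(\theta_0)-\psi_{\theta_0}\}+T\psi_{\theta_0}.
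$$

Put $t=T-\pi$, $\tau=(1-T)r\Phi(\theta_0)$, and
$$
s=(f^{\top},\psi^{*\top})^{\top},\qquad z=(s^{\top},\,r,\,r\psi^{*\top})^{\top}.
$$
Let $\Pi(\cdot\mid Z)$ denote $L_2$ projection on the linear span of the components of $Z$. Under (PS) and their regularity conditions, the calibrated regression and likelihood estimators of Shu and Tan (2018, proofs of Propositions 2–3) satisfy (1) with
$$
\varphi_{\rm reg}=\tau-\Pi(\tau\mid tz)+\Pi(t\psi_{\theta_0}\mid ts). \tag{2}
$$
Intrinsic efficiency means attaining the resulting variance, which is the smallest in their class of augmented estimators.

### 2.3 Improved estimation

Set $\delta_n=n^{-2/5}$ and $\lambda_n=n^{-1/10}$. The estimator is computed in three steps.

**Step 1: positive weights that do not depend on $\theta$.** Let $\mathcal H$ be the Hilbert space of a fixed Gaussian kernel on $\mathbb R^d$. Let $\mathcal F$ consist of the unit ball of $\mathcal H$ and all components of $m(\cdot;\alpha)$, $\alpha\in A$. A vector $w=(w_i:T_i=0)$ is called *balanced* if
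$$
\sup_{h\in\mathcal F}|I_w(h)|\le\delta_n,\qquad I_w(h)=\tilde E[\{(1-T)w-T\}h(U)].
$$
Let $\hat L$ be the smallest $L\ge1$ such that $(\hat r(U_i):T_i=0)$ and at least one balanced vector have all entries in $[1/L,L]$. Define $\hat w$ to minimize $\tilde E\{(1-T)(w-\hat r)^2\}$ over balanced vectors with entries in $[1/(2\hat L),2\hat L]$. If no positive balanced vector exists, set $\hat w=\hat r$.

This convex program combines range-restricted calibration (Deville and Särndal, 1992), kernel mean matching (Huang et al., 2007) and approximate balance (Zubizarreta, 2015).

**Step 2: a pilot and one OR fit.** Let $\check\theta$ minimize over $\Theta$, to within $1/n$, the norm of
$$
W_n(\theta)=\tilde E\{(1-T)\hat w\,\Phi(\theta)\}.
$$
Put $\hat\alpha=\hat\alpha(\check\theta)$, $\hat\psi=m(\cdot;\hat\alpha)$ and $\hat D=(1-T)\hat w\{\Phi(\check\theta)-\hat\psi\}$.

**Step 3: a regression adjustment.** Define $\hat s,\hat z$ as $s,z$ with $(\hat r,\hat\psi)$ in place of $(r,\psi^*)$. Let $\hat\Omega_z=\tilde E\{\hat\pi(1-\hat\pi)\hat z\hat z^{\top}\}+\lambda_nI$, and define $\hat\Omega_s$ likewise. Put
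$$
\hat B=\tilde E(\hat\pi\hat D\hat z^{\top})\hat\Omega_z^{-1}+\big[\tilde E\{(1-\hat\pi)\hat D\hat s^{\top}\}\hat\Omega_s^{-1},\ 0\big],
$$
where the zero block matches the last $k+1$ entries of $\hat z$. With $S_n=\tilde E\{(T-\hat\pi)\hat z\}$ and $\rho=\min(1,\delta_n/|S_n|)$, let
$$
\hat\varphi(\theta)=(1-T)\hat w\{\Phi(\theta)-\hat\psi\}+T\hat\psi+\rho\,(T-\hat\pi)\hat B\hat z,\qquad M_n(\theta)=\tilde E\{\hat\varphi(\theta)\}. \tag{3}
$$
The estimator $\hat\theta$ minimizes $|M_n(\theta)|$ over $\Theta$ to within $1/n$. With $\hat\Sigma=\tilde E\{\hat\varphi(\check\theta)\hat\varphi(\check\theta)^{\top}\}$, the confidence set is
$$
\mathcal C_n=\{\theta\in\Theta:\ nM_n(\theta)^{\top}\hat\Sigma^{-1}M_n(\theta)\le\chi^2_{k,1-\beta}\},
$$
or $\Theta$ if $\hat\Sigma$ is singular.

The following conditions are imposed on a class $\mathcal P$ of distributions, possibly a single one, with a common constant $K$. The estimator does not use $K$.

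- (C1) $1/K\le r(U)\le K$, and the eigenvalues of $E(ff^{\top})$ are at least $1/K$.
- (C2) The components of $\{\Phi(\theta):\theta\in\Theta\}$ form pointwise measurable VC-type classes, that is, classes with polynomial uniform covering numbers. Their envelope $F$ satisfies $E(F^4\mid U)\le K$. For all $u,\theta,\theta'$,
$$|\psi_\theta(u)-\psi_{\theta'}(u)|\le K|\theta-\theta'|,\qquad E|\Phi(\theta)-\Phi(\theta')|^2\le K|\theta-\theta'|.$$
- (C3) $|G(\theta)|\ge|\theta-\theta_0|/K$ on $\Theta$, and the eigenvalues of $E[\mathrm{var}\{\Phi(\theta_0)\mid U\}]$ are at least $1/K$.
- (C4) For a nonrandom $\alpha^*\in A$, uniformly over $\mathcal P$,
$$\sup_{\theta\in\Theta}\frac{|\hat\alpha(\theta)-\alpha^*|}{n^{-1/2}+|\theta-\theta_0|}=O_p(1).$$
Under (OR$_0$), $\alpha^*=\alpha_0$ and $A$ contains the ball of radius $1/K$ about $\alpha_0$. Under (OR$_\Theta$), also $|\alpha_\theta-\alpha_0|\le K|\theta-\theta_0|$.

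**Proposition 1.** *Let $P$ be fixed and satisfy (C1)–(C4). Suppose that $\theta_0$ is interior to $\Theta$ and $G$ is differentiable at $\theta_0$.*

*(i) The estimator $\hat\theta$ is consistent, whether or not either working model is correct.*

*(ii) Under (OR$_0$), expansion (1) holds with $\varphi=\varphi_{\rm NP}$. Hence $\hat\theta$ attains $V_{\rm NP}$, whether or not (PS) holds.*

*(iii) Under (PS), expansion (1) holds with $\varphi=\varphi_{\rm reg}$. Hence $\hat\theta$ is intrinsically efficient.*

All proofs are in the Supplementary Material. We comment on three aspects of the result.

**Double robustness.** The weights balance the entire OR family. Under (OR$_0$) they therefore balance $\psi_{\theta_0}$, although $\theta_0$ is unknown, and $W_n(\theta_0)$ is close to zero. The kernel constraints make $\hat w$ consistent for $r$ at a fixed $P$, with no rate, in the spirit of Hirshberg and Wager (2021). The uniform results of Section 3 do not use this consistency when the PS model is wrong.

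**Intrinsic efficiency.** The last term of $\hat\varphi$ is the adjustment of Shu and Tan, rewritten so that its coefficient is linear in the OR residuals. Under (PS), $\rho=1$ with probability tending to one. Under (OR$_0$), both $\hat B$ and $\rho S_n$ are small, and their product is negligible.

**Regularity conditions.** Our conditions and those of Shu and Tan are not nested. We allow a discontinuous $\Phi$ and need no conditions on an augmented PS fit. On the other hand, we impose the boundedness conditions above, and we keep the true propensity score away from 0 and 1. Their overlap condition keeps the limiting fitted score away from 1.

## 3 Uniform double robustness

### 3.1 Monotone moment functions

Because $\hat w$ is positive and free of $\theta$, the function $W_n$ is the sample moment function of a reweighted population. The function $M_n$ differs from it by a small constant. Monotonicity is therefore preserved even when the weights are far from $r$. We use it in the following weak form.

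- (M) For each $\theta\in\Theta$ there are vectors $a_\theta,b_\theta$ with $|a_\theta|\le1$ and $|b_\theta|\le K|\theta-\theta_0|$, such that $a_\theta^{\top}G(\theta)\ge|\theta-\theta_0|/K$ and
$$c_\theta(u):=a_\theta^{\top}\{\psi_\theta(u)-\psi_{\theta_0}(u)\}+b_\theta^{\top}\psi_{\theta_0}(u)\ge0\quad\text{for all }u.$$

For example, let $\Phi$ be a subgradient of a convex loss $\ell$ with $E[T\{\ell(\theta)-\ell(\theta_0)\}]\ge|\theta-\theta_0|^2/K$. Then (M) holds with $a_\theta=(\theta-\theta_0)/|\theta-\theta_0|$ and $b_\theta=0$. Losses of this kind arise in quantile, expectile and Huber regression and in canonical generalized linear models.

**Proposition 2.** *Let $\mathcal P$ satisfy (C1)–(C4). Suppose that each member satisfies at least one of the following: (a) (PS); (b) (OR$_\Theta$); (c) (OR$_0$) and (M). Then, uniformly over $\mathcal P$:*

*(i) $\hat\theta-\theta_0=O_p(n^{-1/2})$;*

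*(ii) $P(\theta_0\in\mathcal C_n)\to1-\beta$;*

*(iii) $\sup_{\theta\in\mathcal C_n}|\theta-\theta_0|=O_p(n^{-1/2})$.*

Cases (a) and (b) make up the union model of Shu and Tan, and case (c) is the enlargement. In case (c), neither a model nor any smoothness in $u$ is assumed for $r$, or for $\psi_\theta$ with $\theta\ne\theta_0$.

### 3.2 A necessary and sufficient condition

In this subsection, $\Phi=\Phi(x;\theta)$ is bounded, of VC type and free of $u$. Fix a probability measure $\nu$ such that $\mathrm{var}_\nu\{\Phi(\theta)\}$ is nonsingular for every $\theta$, and $\int|\Phi(\theta)-\Phi(\theta')|\,d\nu\le C_0|\theta-\theta'|$ for a constant $C_0$.

Let $\mathcal Q_K$ be the laws of $X$ whose $\nu$-density lies in $[1/K,K]$. The admissible laws are $\mathcal Q=\bigcup_K\mathcal Q_K$. Put $\mu_Q(\theta)=\int\Phi(\theta)\,dQ$. We say that $Q$ *strongly identifies* $\theta'$ if $\mu_Q(\theta')=0$ and $|\mu_Q(\theta)|\ge c|\theta-\theta'|$ on $\Theta$ for some $c>0$. We assume that each point of $\Theta$ is strongly identified by some $Q\in\mathcal Q$.

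Call $\mathcal P$ a *union class* if, for some $K$:

- it satisfies (C1)–(C4);
- all conditional laws of $X$ given $U=u$ lie in $\mathcal Q_K$;
- each member satisfies (PS) or (OR$_0$).

By (C3), the parameter is strongly identified throughout such a class.

**Proposition 3.** *(i) Suppose that $\mu_Q$ has at most one root in $\Theta$ for every $Q\in\mathcal Q$. Then $\hat\theta$ is uniformly consistent on every union class, for any working models. If $k=1$, all conclusions of Proposition 2 hold on every union class.*

*(ii) Suppose that $\mu_Q$ has two roots $\theta_1\neq\theta_2$ for some $Q\in\mathcal Q$. Then there is a union class $\mathcal P$, with $U\in[0,1]$, $f=1$ and $m(u;\alpha)=\alpha$, such that for every $n$ and every estimator $\tilde\theta$,*
$$
\sup_{P\in\mathcal P}P\{|\tilde\theta-\theta_0(P)|\ge|\theta_1-\theta_2|/2\}\ge1/2 .
$$

For a scalar parameter there is thus no intermediate case. Either uniform root-$n$ inference is available on every union class, or uniform consistency fails with the simplest working models. In the second case, Proposition 2 still gives the root-$n$ rate when (OR$_\Theta$) replaces (OR$_0$). The requirement of Shu and Tan can therefore be weakened to (OR$_0$) exactly when roots are always unique.

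## 4 Quantile and instrumental variable estimation

### 4.1 Existing methods

We first show that the existing estimating equations can have a false solution under (OR$_0$). Let $P(T=1)=1/2$ and $U=(V_1,V_2)$, with components independent given $T$.

- If $T=0$, then $V_1$ is uniform on $[0,1]$ and $V_2$ is Bernoulli$(1/4)$.
- If $T=1$, then $V_1$ has density proportional to $e^{v}$ on $[0,1]$ and $V_2$ is Bernoulli$(3/4)$.

Let $X+V_2-3/4$ be uniform on $(-2,2)$ and independent of $(T,U)$. For the median, $\Phi(\theta)=1\{X\le\theta\}-1/2$. On $\Theta=[-1,1]$ we have $\psi_\theta=(\theta+V_2-3/4)/4$, so $\theta_0=0$.

Take $f=(1,V_1)^{\top}$ and the working regression
$$
\{\theta(1+V_1^2)+\kappa(\theta)(V_2-3/4)\}/4,
$$
where $\kappa$ is smooth, $\kappa(0)=1$, and $\kappa=0$ on $[1/4,1]$. This regression is correct at $\theta_0$.

For $\theta\ge1/4$, every regressor is a function of $V_1$, and $P(T=1\mid V_1)$ is logistic in $f$. The ordinary and augmented fitted scores both converge to $P(T=1\mid V_1)$, so all augmentation terms have limit zero. The AIPW and calibrated regression estimating functions therefore converge on $[1/4,1]$ to $(\theta-1/2)/8$. Each has a zero crossing that converges to the false value $1/2$.

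### 4.2 Improved methods

For the $p$th quantile, (M) follows from (C3) by monotonicity. In particular, Propositions 1 and 2 apply to the preceding example.

A natural OR model is $m(u;\alpha)=\mathrm{expit}\{\alpha^{\top}g(u)\}-p$, fitted by logistic regression of $1\{X\le\theta\}$ on a bounded vector $g(U)$ in the auxiliary sample. Suppose that the conditional densities of $X$ are bounded and the eigenvalues of $E(gg^{\top})$ are bounded below. Then (C2) holds. The rate in (C4) also holds: the log-likelihood is strongly concave on $A$, and its gradient differs from the population gradient at $\theta_0$ by $O_p(n^{-1/2})+O(|\theta-\theta_0|)$.

To see the size of the enlargement, let
$$
X=\theta_0+\sigma(U)\{\varepsilon-\alpha_0^{\top}g(U)\},
$$
where $\varepsilon$ is an independent standard logistic variable and $E\{m(U;\alpha_0)\mid T=1\}=0$. Then (OR$_0$) holds for every positive scale function $\sigma$. In contrast, (OR$_\Theta$) forces $1/\sigma$ into the linear span of $g$.

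An instrumental variable ratio falls on the other side of Proposition 3. Let $X=(X_{(1)},X_{(2)})$ hold the products of the instrument with the regressor and with the response, so that $\Phi(\theta)=X_{(1)}\theta-X_{(2)}$. Take $\nu$ uniform on $[-1,1]^2$ and $\Theta=[-1,1]$. The $\nu$-density $1+(x_{(1)}+\theta'x_{(2)})/4$ strongly identifies $\theta'$, while every $\theta$ is a root under $\nu$. Hence a correct model for $\psi_{\theta_0}$ alone does not permit uniformly consistent estimation, even when the instrument is uniformly strong in the primary population.

## 5 Conclusion

Double robustness, local efficiency and intrinsic efficiency can all be retained when the outcome model is correct only at the true parameter. Whether this protection is uniform is decided by the uniqueness of roots of the complete-data moment equation.

Some questions remain. The necessity result concerns moment functions free of $u$, and for $k>1$ we obtain the uniform root-$n$ rate under (OR$_0$) only with (M). For a nonlinear OR model, Step 1 has infinitely many linear constraints and may be costly to solve. We have not studied finite-sample performance or optimized the tuning sequences.

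# Supplementary Material

## I Technical details

### I.1 Preparation

Unless $P$ is said to be fixed, order statements hold along any sequence of distributions in $\mathcal P$. This is equivalent to uniformity over $\mathcal P$. The letter $C$ denotes constants common to $\mathcal P$, and "w.h.p." means with probability tending to one.

Write $\psi_0=\psi_{\theta_0}$ and $\langle v,v'\rangle_n=\tilde E\{(1-T)vv'\}$, with norm $\|\cdot\|_n$. Let $\mathcal U$ be generated by all $(T_i,U_i)$. Let $\mathcal U_0$ be generated by all $T_i$ and the auxiliary $U_i$. The weights $\hat w$ are $\mathcal U$-measurable.

We use two maximal inequalities for VC-type classes with fixed covering constants.

- If the envelope has bounded second moment, then $E\sup_h|(\tilde E-E)h|=O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
- If the envelope has bounded fourth moment and $\sup_hEh^2\to0$, this expectation is $o(n^{-1/2})$ (Chernozhukov et al., 2014, Corollary 5.1).

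Bounded families that are uniformly Lipschitz in a bounded Euclidean parameter are of VC type.

By (C1), the PS log-likelihood is w.h.p. strongly concave. Hence $\hat\gamma-\gamma^*=O_p(n^{-1/2})$, where $\gamma^*$ is the population maximizer. Under (PS), $\gamma^*=\gamma_0$.

**Lemma 1.**

*(a) W.h.p., $r$ is balanced and $\hat L\le C$.*

*(b) Under (PS), $\hat w=\hat r$ w.h.p., and $\|\hat w-r\|_n=O_p(n^{-1/2})$.*

*(c) For fixed $P$, $\|\hat w-r\|_n=o_p(1)$.*

*(d) There are $\mathcal U_0$-measurable weights $\bar w$, w.h.p. in $[1/C,C]$, with $\|\hat w-\bar w\|_n=o_p(1)$.*

*Proof.* (a), (b). The variable $(1-T)r-T$ is bounded and has mean zero given $U$. The supremum of $|I_r(h)|$ over the unit ball of $\mathcal H$ is thus the norm of an average of bounded, centered, independent elements of $\mathcal H$. Its second moment is $O(1/n)$. The first maximal inequality handles the OR family, so
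$$
\sup_{h\in\mathcal F}|I_r(h)|=O_p(n^{-1/2})=o_p(\delta_n).
$$
Since $r$ and $\hat r$ lie in $[1/C,C]$, this proves (a). Under (PS), $\sup|\hat r-r|=O_p(n^{-1/2})$ and $\mathcal F$ is uniformly bounded. So $\hat r$ is w.h.p. balanced and is its own projection.

(c) Let $\mathcal W$ be the balanced vectors with entries in $[0,C]$. For every bounded measurable $h$,
$$
\sup_{w\in\mathcal W}|\langle w-r,h\rangle_n|=o_p(1). \tag{S1}
$$
Indeed, for any $h'\in\mathcal H$ the left side is w.h.p. at most $2\delta_n\|h'\|_{\mathcal H}+C\tilde E|h-h'|$. Moreover, $\mathcal H$ is dense in $L_1$ of any probability measure on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63).

Let $L^*=\operatorname{ess\,sup}\max(r,1/r)$. One of the sets $\{r>3L^*/4\}$ and $\{r<4/(3L^*)\}$ has positive probability. If $2\hat L<L^*$, some balanced $w$ has entries in $[2/L^*,L^*/2]$. On that set, $w-r$ then has constant sign and is bounded away from zero. Applying (S1) to the indicator of the set shows that $2\hat L\ge L^*$ w.h.p.

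Hence $r$ is w.h.p. feasible in Step 1, and the projection inequality gives
$$
\|\hat w-r\|_n^2\le\langle\hat w-r,\hat r-r\rangle_n.
$$
The functions $r(\cdot;\gamma)-r$ form a totally bounded set in the supremum norm. So (S1) holds uniformly over them, and (c) follows.

(d) Define $\bar L$ and $\bar w$ by Step 1, with $\hat\gamma$ replaced by $\gamma^*$ and $\tilde E(Th)$ replaced by $\tilde E(T)E(h\mid T=1)$. They are $\mathcal U_0$-measurable. The two imbalance functionals differ by $O_p(n^{-1/2})$, uniformly in $w$ and $h\in\mathcal F$, and $r$ has imbalance $O_p(n^{-1/2})$ for both.

Put $\epsilon_n=n^{-1/20}$, so that $n^{1/2}\epsilon_n\delta_n\to\infty$. W.h.p., whenever $w$ is balanced for one problem, $w'=(1-\epsilon_n)w+\epsilon_nr$ is balanced for the other. It follows that $\hat L-\bar L=o_p(1)$.

If $w$ is feasible for one problem, $w'$ therefore violates the range restriction of the other by at most $o_p(1)$. That other problem has a balanced vector whose entries are at least $1/C$ inside its range, because the range was doubled. Mixing $w'$ with an $o_p(1)$ fraction of this vector makes it feasible. Thus the Hausdorff distance $d_n$ between the two feasible sets, in $\|\cdot\|_n$, is $o_p(1)$.

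If $v,v'$ are the projections of a point $x$ on the two sets, adding the two projection inequalities gives
$$
\|v-v'\|_n^2\le d_n(\|x-v\|_n+\|x-v'\|_n).
$$
Projections are also nonexpansive in $x$, and $\hat r-r(\cdot;\gamma^*)=o_p(1)$ uniformly. This proves (d). $\Box$

Define
$$
H_n(\theta)=\tilde E\{(1-T)\hat w\psi_\theta\},\qquad I(\alpha)=I_{\hat w}\{m(\cdot;\alpha)\}.
$$

**Lemma 2.** *(a) Let $N_n(\theta)=\tilde E[v\{\Phi(\theta)-\psi_\theta\}]$, where the multipliers $v_i$ are $\mathcal U$-measurable and w.h.p. bounded by $C$. Then, for any $\eta_n\to0$,*
$$
\sup_{\theta}|N_n(\theta)|=O_p(n^{-1/2}),\qquad \sup_{|\theta-\theta_0|\le\eta_n}|N_n(\theta)-N_n(\theta_0)|=o_p(n^{-1/2}).
$$
*In particular, this holds for $N_n=W_n-H_n$.*

*(b) Under (OR$_0$), $H_n(\theta_0)=O_p(\delta_n)$, and w.h.p.*
$$
|I(\alpha)-I(\alpha_0)|\le C\delta_n^{1/2}|\alpha-\alpha_0|\quad\text{for all }\alpha\in A.
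$$

*Proof.* (a) Given $\mathcal U$, the summands are independent and centered, by (A2). Symmetrize conditionally with random signs $\sigma_i$. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4), multipliers bounded by $C$ increase the expected supremum by at most the factor $C$. Now apply the two maximal inequalities to $\sigma\Phi(\theta)$ and $\sigma\{\Phi(\theta)-\Phi(\theta_0)\}$, using (C2).

(b) We have $H_n(\theta_0)=\tilde E(T\psi_0)+I(\alpha_0)=O_p(\delta_n)$. W.h.p., $|I|\le C\delta_n$ on $A$, and the second derivatives of $I$ are bounded by $C$. A Taylor expansion with steps of length $\delta_n^{1/2}$ from the interior point $\alpha_0$ gives $|\partial I(\alpha_0)|\le C\delta_n^{1/2}$. A second expansion proves the claim for $|\alpha-\alpha_0|\le\delta_n^{1/2}$. For the remaining $\alpha$, use $|I|\le C\delta_n$. $\Box$

**Lemma 3.** *For fixed $P$, and also in each of cases (a)–(c) of Proposition 2, there is $R_n=O_p(n^{-1/2})$ such that w.h.p.*
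$$
|\theta-\theta_0|\le C|W_n(\theta)-W_n(\theta_0)|+R_n\quad\text{for all }\theta\in\Theta. \tag{S2}
$$
*The same bound holds with $M_n$ in place of $W_n$. If also (PS) or (OR$_0$) holds, then $\check\theta-\theta_0=O_p(\delta_n)$.*

*Proof.* The difference $M_n-W_n$ does not depend on $\theta$. By Lemma 2(a), it suffices to prove (S2) for $H_n$. All remainders below are uniform in $\theta$.

For fixed $P$, and in case (a), we have $\|\hat w-r\|_n=o_p(1)$. By (C2),
$$
H_n(\theta)-H_n(\theta_0)=G(\theta)+(\tilde E-E)\{(1-T)r(\psi_\theta-\psi_0)\}+o_p(1)|\theta-\theta_0|. \tag{S3}
$$
The middle term is $O_p(n^{-1/2})$, so (C3) gives the claim.

In case (b), Lemma 2(b) and (C4) give
$$
\begin{aligned}
H_n(\theta)-H_n(\theta_0)&=\tilde E\{T(\psi_\theta-\psi_0)\}+I(\alpha_\theta)-I(\alpha_0)\\
&=G(\theta)+O_p(n^{-1/2})+o_p(1)|\theta-\theta_0|,
\end{aligned}
$$
and (C3) applies again.

In case (c), we have $c_\theta\ge0$, $E\{(1-T)rc_\theta\}=a_\theta^{\top}G(\theta)$, and $\hat w\ge r/C$ w.h.p. Therefore
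$$
\begin{aligned}
a_\theta^{\top}\{H_n(\theta)-H_n(\theta_0)\}+b_\theta^{\top}H_n(\theta_0)
&=\tilde E\{(1-T)\hat wc_\theta\}\\
&\ge C^{-1}\tilde E\{(1-T)rc_\theta\}\\
&\ge (CK)^{-1}|\theta-\theta_0|-O_p(n^{-1/2}).
\end{aligned}
$$
By Lemma 2(b), $|b_\theta^{\top}H_n(\theta_0)|=o_p(1)|\theta-\theta_0|$. Absorbing this term proves (S2).

Finally, $W_n(\theta_0)=O_p(\delta_n)$. This follows from Lemma 2(a), together with Lemma 1(b) under (PS) or Lemma 2(b) under (OR$_0$). Since $|W_n(\check\theta)|\le|W_n(\theta_0)|+1/n$, the rate for $\check\theta$ follows. $\Box$

Next put
$$
e=\psi_0-\psi^*,\qquad D=(1-T)r\{\Phi(\theta_0)-\psi^*\},\qquad \varphi_A=D+T\psi^*.
$$
Then $E(D\mid U)=\pi e$ and $E(\varphi_A)=0$.

For random vectors $Y,Z$, define the ridge projection $\Pi_n(Y\mid Z)=bZ$, where $b$ minimizes $E|Y-bZ|^2+\lambda_n|b|^2$. Suppose that $E|Y|^2\le C$. Comparison with $b=0$ and the normal equations give
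$$
E|bZ|^2\le C,\qquad |b|\le C\lambda_n^{-1/2},\qquad |E\{(Y-bZ)Z^{\top}\}|=\lambda_n|b|\le C\lambda_n^{1/2}. \tag{S4}
$$
Let $B_n$ be the sum of the two coefficient matrices in
$$
tB_nz=\Pi_n(tre\mid tz)+\Pi_n(te\mid ts),
$$
the second being padded with zeros as in Step 3.

**Lemma 4.** *Suppose that $\check\theta-\theta_0=O_p(\delta_n)$. Then*
$$
M_n(\theta_0)=\tilde E(\varphi_n)+o_p(n^{-1/2}),\qquad \tilde E|\hat\varphi(\check\theta)-\varphi_n|^2=o_p(1),
$$
*where:*

*(a) under (OR$_0$), $\varphi_n=(1-T)\hat w\{\Phi(\theta_0)-\psi_0\}+T\psi_0$;*

*(b) under (PS), $\varphi_n=\varphi_A+tB_nz$.*

*Proof.* By (C4), $|\hat\alpha-\alpha^*|$ and $\sup|\hat\psi-\psi^*|$ are $O_p(\delta_n)$. Consider the two cross moments involving $\hat D$ in $\hat B$. Replace $\hat\psi$ by $\psi^*$ throughout, then $\Phi(\check\theta)$ by $\psi_{\check\theta}$ using Lemma 2(a), and then $\psi_{\check\theta}$ by $\psi_0$. The total error is $O_p(\delta_n)$, and $\hat D$ becomes $(1-T)\hat we$.

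(a) Here $e=0$, so $\hat B=O_p(\delta_n/\lambda_n)$. Also $|\rho S_n|\le\delta_n$. By Lemma 2(b),
$$
M_n(\theta_0)-\tilde E(\varphi_n)=I(\alpha_0)-I(\hat\alpha)+\rho\hat BS_n=O_p(\delta_n^{3/2}+\delta_n^2/\lambda_n)=o_p(n^{-1/2}).
$$

(b) Here $\hat w=\hat r$ w.h.p. Since $E(t^2\mid U)=\pi(1-\pi)$, the two cross moments are within $O_p(\delta_n)$ of
$$
E(\pi^2ez^{\top})=E\{(tre)(tz)^{\top}\}\quad\text{and}\quad E\{\pi(1-\pi)es^{\top}\}=E\{(te)(ts)^{\top}\}.
$$
The matrices $\hat\Omega_z,\hat\Omega_s$ are also within $O_p(\delta_n)$ of their population versions. Hence $\hat B-B_n=O_p(\delta_n/\lambda_n^2)=o_p(1)$.

Both $t$ and $(1-T)r-T$ have mean zero given $U$. Second-order Taylor expansions in $(\gamma,\alpha)$ therefore give
$$
S_n=\tilde E(tz)-E(t^2zf^{\top})(\hat\gamma-\gamma_0)+O_p(\delta_n^2),
$$
$$
\tilde E[(1-T)\hat r\{\Phi(\theta_0)-\hat\psi\}+T\hat\psi]=\tilde E(\varphi_A)+E(\pi ef^{\top})(\hat\gamma-\gamma_0)+O_p(\delta_n^2).
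$$
In particular, $S_n=O_p(n^{-1/2})$ and $\rho=1$ w.h.p. Using $\pi=\pi(1-\pi)(r+1)$ and $\lambda_n^{-1/2}\delta_n^2=o(n^{-1/2})$, we obtain
$$
M_n(\theta_0)=\tilde E(\varphi_n)+E\{(tre+te-tB_nz)(tf)^{\top}\}(\hat\gamma-\gamma_0)+o_p(n^{-1/2}).
$$
The vector $tf$ is a subvector of both $tz$ and $ts$. By (S4), the coefficient of $\hat\gamma-\gamma_0$ is $O(\lambda_n^{1/2})=o(1)$. This proves the first assertion.

For the second assertion, the class $\{|\Phi(\theta)-\Phi(\theta_0)|^2\}$ is of VC type with a square-integrable envelope. Hence $\tilde E|\Phi(\check\theta)-\Phi(\theta_0)|^2=o_p(1)$ by (C2). In both cases, the bounds above show that every other part of $\hat\varphi(\check\theta)-\varphi_n$ is $o_p(1)$ uniformly over the sample. $\Box$

Finally, $\hat B=O_p(1/\lambda_n)$ without any assumption on the working models. Therefore
$$
M_n(\theta)-W_n(\theta)=-I(\hat\alpha)+\rho\hat BS_n=O_p(\delta_n/\lambda_n)=o_p(1). \tag{S5}
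$$

### I.2 Proof of Proposition 1

Lemmas 1(c) and 2(a) give $W_n(\theta_0)=o_p(1)$. By (S5), both $M_n(\theta_0)$ and $M_n(\hat\theta)$ are $o_p(1)$. Part (i) follows from (S2).

Now suppose that (PS) or (OR$_0$) holds. Lemmas 3 and 4 apply.

Under (OR$_0$), replacing $\hat w$ by $r$ in Lemma 4(a) changes $\tilde E(\varphi_n)$ by a term that is centered given $\mathcal U$. Its conditional variance is at most $C\|\hat w-r\|_n^2/n=o_p(1/n)$. Thus
$$
M_n(\theta_0)=\tilde E(\varphi_{\rm NP})+o_p(n^{-1/2}).
$$

Under (PS), the ridge projections converge in $L_2$ to the ordinary projections, because $P$ is fixed. Hence $M_n(\theta_0)=\tilde E(\varphi)+o_p(n^{-1/2})$ with
$$
\varphi=\varphi_A+\Pi(tre\mid tz)+\Pi(te\mid ts).
$$
We check that $\varphi=\varphi_{\rm reg}$. The difference $\varphi_A-\tau=t(1+r)\psi^*$ lies in the span of $tz$, so
$$
\tau-\Pi(\tau\mid tz)=\varphi_A-\Pi(\varphi_A\mid tz).
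$$
Since $tD=-\pi D$, we have $\Pi(D\mid tz)=-\Pi(tre\mid tz)$. Also $\Pi(T\psi^*\mid tz)=t\psi^*$ and $\Pi(t\psi_0\mid ts)=t\psi^*+\Pi(te\mid ts)$. Substitution in (2) gives $\varphi_{\rm reg}=\varphi$.

In both cases $M_n(\theta_0)=O_p(n^{-1/2})$, so $\hat\theta-\theta_0=O_p(n^{-1/2})$ by (S2). Lemma 2(a), Eq. (S3) and the second maximal inequality give
$$
M_n(\theta)=M_n(\theta_0)+J(\theta-\theta_0)+o_p(n^{-1/2}),
$$
uniformly on balls of radius $O(n^{-1/2})$ about $\theta_0$. The matrix $J$ is nonsingular by (C3). The point $\theta_0-J^{-1}M_n(\theta_0)$ lies in $\Theta$ w.h.p., and $M_n$ is $o_p(n^{-1/2})$ there. Hence $M_n(\hat\theta)=o_p(n^{-1/2})$, which yields (1). $\Box$

### I.3 Proof of Proposition 2

Take any sequence in $\mathcal P$. By passing to subsequences, we may assume that one of cases (a)–(c) holds throughout. Lemmas 3 and 4 then apply. We claim that
$$
nM_n(\theta_0)^{\top}\hat\Sigma^{-1}M_n(\theta_0)\to\chi^2_k\ \text{ in distribution}, \tag{S6}
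$$
and that the eigenvalues of $\hat\Sigma$ lie in $[1/C,C]$ w.h.p.

In case (a), the variables $\varphi_n$ of Lemma 4(b) are i.i.d. and centered. Their covariance is bounded above by (S4). It is bounded below by $E[(1-\pi)r^2\mathrm{var}\{\Phi(\theta_0)\mid U\}]$, whose eigenvalues are at least $1/C$. Also $E|\varphi_n|^4=O(\lambda_n^{-2})=o(n)$. Lyapunov's theorem gives asymptotic normality. Chebyshev's inequality and Lemma 4 give $\hat\Sigma-\mathrm{var}(\varphi_n)=o_p(1)$. This proves the claim.

In cases (b) and (c), (OR$_0$) holds. By Lemma 1(d) and conditioning on $\mathcal U$, both assertions of Lemma 4(a) remain true with $\bar w$ in place of $\hat w$.

Now condition on $\mathcal U_0$. The summands are $\bar w_i\{\Phi(X_i,U_i;\theta_0)-\psi_0(U_i)\}$ for auxiliary units and $\psi_0(U_i)$ for primary units. They are independent, and they are centered because $E(\psi_0\mid T=1)=0$. W.h.p. their fourth moments are bounded, and their average covariance has eigenvalues in $[1/C,C]$, by (C1)–(C3). Lyapunov's theorem and Chebyshev's inequality, applied conditionally, prove the claim again.

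Part (ii) is immediate from (S6). The claim also shows that $|M_n|$ is $O_p(n^{-1/2})$ at $\theta_0$, at $\hat\theta$, and uniformly on $\mathcal C_n$. Parts (i) and (iii) follow from (S2). $\Box$

### I.4 Proof of Proposition 3

**Part (i), consistency.** Members satisfying (PS) are covered by Proposition 2, so assume (OR$_0$).

The densities in $\mathcal Q_K$ form a convex, weakly compact subset of $L_2(\nu)$, and $\theta\mapsto\Phi(\theta)$ is continuous into $L_2(\nu)$. Hence $\mu_Q(\theta)$ is jointly continuous on $\mathcal Q_K\times\Theta$. Uniqueness of roots and compactness give, for every $\eta>0$,
$$
\inf\{|\mu_Q(\theta)|+|\mu_Q(\theta')|:\ Q\in\mathcal Q_K,\ |\theta-\theta'|\ge\eta\}>0. \tag{S7}
$$

Let $Q_n\in\mathcal Q_K$ be the $\hat w$-weighted average of the conditional laws of $X$ at the auxiliary $U_i$. Then $H_n=\tilde E\{(1-T)\hat w\}\,\mu_{Q_n}$, and the scalar factor is at least $1/C$ w.h.p. By Lemma 2 and (S5), $H_n(\theta_0)=o_p(1)$ and $\sup_\theta|M_n-H_n|=o_p(1)$. So $H_n(\hat\theta)=o_p(1)$ as well, and (S7) gives $\hat\theta-\theta_0=o_p(1)$.

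**Part (i), scalar parameter.** It suffices to verify (M) with a possibly larger $K$. We use a separation argument of the kind familiar from the theory of identification functions (Steinwart et al., 2014).

Each $\Phi(\theta')$ is nonconstant and has mean zero under some member of $\mathcal Q$. Its positive and negative parts therefore have positive $\nu$-integrals. By continuity and compactness, these integrals are at least some $c_0>0$ for all $\theta'\in\Theta$.

Fix $\theta\ne\theta_0$. The convex set $\{(\mu_Q(\theta),\mu_Q(\theta_0)):Q\in\mathcal Q\}$ omits the origin. Hence some $(a,a')\ne0$ satisfies $a\mu_Q(\theta)+a'\mu_Q(\theta_0)\ge0$ for all $Q\in\mathcal Q$. Take densities proportional to an indicator plus a constant that tends to zero. This gives
$$
a\Phi(\theta)+a'\Phi(\theta_0)\ge0\quad\nu\text{-a.e.}
$$
Since $\Phi(\theta_0)$ takes both signs, $a\neq0$. Rescale so that $|a|=1$, and put $b=a+a'$. Then
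$$
a\{\Phi(\theta)-\Phi(\theta_0)\}+b\,\Phi(\theta_0)\ge0\quad\nu\text{-a.e.}
$$

We integrate this inequality in three ways.

- Integration over $\{b\,\Phi(\theta_0)<0\}$ with respect to $\nu$ gives $|b|c_0\le C_0|\theta-\theta_0|$.
- Integration against the conditional law at $u$ gives $c_\theta(u)\ge0$.
- Integration against the primary law gives $aG(\theta)\ge0$. So $aG(\theta)=|G(\theta)|\ge|\theta-\theta_0|/K$ by (C3).

Thus (M) holds.

**Part (ii).** We hide the dependence on $U$ in a fine partition, following the method of Robins and Ritov (1997).

Let $\bar Q\in\mathcal Q$ have the roots $\theta_1$ and $\theta_2$. For $j=1,2$, let $Q_j\in\mathcal Q$ strongly identify $\theta_j$. For small $\epsilon>0$,
$$
Q_j'=(\bar Q-\epsilon Q_j)/(1-\epsilon)
$$
belongs to $\mathcal Q$ and has the root $\theta_j$. Since $\mu_{Q_j'}$ is Lipschitz, the law $(1-\eta)Q_j+\eta Q_j'$ still strongly identifies $\theta_j$ for small $\eta>0$. Fix such $\epsilon$ and $\eta$ for both values of $j$.

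Divide $[0,1)$ into $N$ equal cells and regard each cell as a circle. Choose in each cell an arc of relative length $\epsilon$, and let $\Lambda$ be the union of the arcs. Define $P_{j,\Lambda}$ as follows.

- $P(T=1)=1/2$.
- Given $T=0$, $U$ is uniform.
- Given $T=1$, $U$ has density $(1-\eta)/\epsilon$ on $\Lambda$ and $\eta/(1-\epsilon)$ off $\Lambda$.
- Given $(T,U)$, $X$ has law $Q_j$ if $U\in\Lambda$ and $Q_j'$ otherwise.

The primary law of $X$ is $(1-\eta)Q_j+\eta Q_j'$, so $\theta_0(P_{j,\Lambda})=\theta_j$. Conditions (C1)–(C3) hold with a constant free of $N$ and $\Lambda$. Moreover $\psi_{\theta_j}\equiv0$, so (OR$_0$) holds with $\alpha_0=0$. Let $A$ be a large ball about 0, and let $\hat\alpha(\theta)$ be the auxiliary sample mean of $\Phi(\theta)$. Then (C4) follows from the first maximal inequality and (C2). The collection of all $P_{j,\Lambda}$, over all $N$, is therefore a union class.

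Rotate the arcs independently and uniformly, and let $\bar P_j$ be the resulting mixture law of the $n$ observations. The indicators $T_i$ and the cell labels have a law that depends on neither $j$ nor $\Lambda$. The labels are distinct with probability at least $1-n^2/N$.

Given the indicators and distinct labels, the observations involve different rotations and are independent. Averaging over its rotation makes each $U_i$ uniform in its cell, in either sample. For an auxiliary unit, $X_i$ given $U_i$ has law $\epsilon Q_j+(1-\epsilon)Q_j'=\bar Q$. This conditional law of the observed data does not depend on $j$.

The total variation distance between $\bar P_1$ and $\bar P_2$ is thus at most $n^2/N$. The events $\{|\tilde\theta-\theta_j|<|\theta_1-\theta_2|/2\}$, $j=1,2$, are disjoint, so
$$
\sum_{j=1}^2\bar P_j\{|\tilde\theta-\theta_j|\ge|\theta_1-\theta_2|/2\}\ge1-n^2/N .
$$
Each term is at most the supremum in the proposition. Letting $N\to\infty$ completes the proof. $\Box$
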